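# The Sharp Support Radius for Online Bootstrap Inference on Intrinsic Means

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang, Hu, Jiang and Qiao (2026) justify an online multiplier bootstrap for spherical means, assuming that every path and running average is localized near the unknown mean. We determine how far this assumption can be removed. Let $r_q$ solve $(\pi-r)\cot r=1/(q-1)$, so that $r_2\approx63.8^\circ$ and $r_q\uparrow90^\circ$. For any bounded density on a cap of radius at most $r_q$ in $\mathbb S^q$, the bootstrap is valid from every starting point, with every step constant and multiplier law, and with no safeguard. For every larger radius we construct a smooth density for which it fails. The failure can occur when the algorithm starts at the true mean and the estimator is asymptotically normal. With exponential weights, a start inside the cap and steps clipped at length $\ell$, the sharp radius is $\max\{r_q,(\pi-\ell)/2\}$. The underlying geometric result is that $r_q$ is the exact radius beyond which a Fréchet function can have a second local minimum. All results extend to the simply connected compact symmetric spaces of rank one, including planar shape spaces.

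## 1 Introduction

Directions lie on spheres, and planar shapes lie on complex projective spaces. The intrinsic mean of such data minimizes the expected squared geodesic distance. It can be estimated from a stream by stepping toward each observation and averaging the iterates along geodesics. Chang, Hu, Jiang and Qiao (2026), henceforth CHJQ, obtain confidence regions by running randomly weighted copies of this recursion.

Their spherical result allows any support radius below $\pi/2$, but it is conditional on the behavior of the algorithm. The original states, the weighted states and all their averages are assumed to be localized near the mean. The sufficient condition they offer confines the states to a cap of radius below $\pi/4$ centered at the unknown mean, and it still assumes convergence at a given rate. Their experiments only clip the steps, and they note that clipping does not verify these hypotheses.

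The usual argument for localization keeps the iterates in a convex cap containing the data. It does not apply to the bootstrap, because one large or negative weight can send a path anywhere on the sphere. Validity therefore depends on the objective far from the data, where it is nonconvex and the individual scores are discontinuous.

This paper settles the question in four steps.

1. We find the exact support radius up to which the Fréchet function has only one local minimum. This result holds for arbitrary probability measures.
2. Up to that radius, we prove bootstrap validity for bounded densities with no assumption on the paths or their averages.
3. Beyond that radius, we give smooth examples in which coverage is arbitrarily small. In the same examples, the bootstrap can be inconsistent for an asymptotically normal estimator.
4. We determine exactly how much clipping enlarges the radius for exponential weights and a good initial point.

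### 1.1 Related work

Uniqueness of the mean, and of the critical point *inside* a convex supporting ball, is classical (Kendall, 1990; Afsari, 2011). Arnaudon et al. (2012) and Afsari, Tron and Vidal (2013) study gradient methods that stay in such a ball. The latter exhibit a second local minimum on the circle and leave global behavior for further research. Arnaudon and Miclo (2014) reach global means by annealing.

Our extremal example is a ring of constant latitude. Eltzner (2019) computed the sign change of its Hessian at the pole while studying smeariness. The new geometric fact is that no other distribution produces a second minimum at a smaller radius. The proof uses the familiar weights $\theta/\sin\theta$, which linearize the spherical mean equation (see Pennec, 2018).

Weighted stochastic gradient paths were introduced by Fang, Xu and Yang (2018), and their fixed-replication calibration by Lam and Wang (2026). Geodesic averaging of iterates is due to Tripuraneni et al. (2018). Other recent inference results on manifolds are also local. Guan, Jiang and Na (2026) keep the iterates in a prescribed set. Chang, Hu and Liu (2026) give a support radius below $\pi/4$ as a sufficient regularity condition for spherical means.

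Avoidance of unstable equilibria goes back to Pemantle (1990) and Brandière and Duflo (1996). The Riemannian theorem of Hsieh et al. (2023) requires bounded noise and a smooth manifold of saddles. We need unbounded weights and an arbitrary compact set of saddles, so we give a direct proof. It adapts the comparison of two trajectories used by Jin et al. (2017).

Section 2 describes the procedure, Section 3 states the results, and Section 4 evaluates the thresholds. All proofs are in the appendix.

## 2 Methodology

### 2.1 Spaces and intrinsic means

Let $\mathcal M$ be a sphere of dimension at least two, a complex or quaternionic projective space, or the Cayley plane. Scale it to have diameter $\pi$, so that its largest sectional curvature is one. Write $q=\dim\mathcal M$, and put $m=q,2,4,8$ in the four cases.

We use the following standard facts (Besse, 1978, Chapter 3).

**(G1)** Every geodesic closes at length $2\pi$ and minimizes up to length $\pi$. It lies in a *line*, meaning a totally geodesic isometric copy of the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$. When $\mathcal M$ is a sphere, the only line is $\mathcal M$.

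**(G2)** The function $\cos d(\cdot,y)$ is smooth, and on each line it is the restriction of an affine function on $\mathbb R^{m+1}$. For a projective space, this follows by representing points as Hermitian projectors. Then $\cos d(x,y)=2\operatorname{Re}\operatorname{tr}(xy)-1$, and lines are round spheres.

**(G3)** Put $f_y=d(\cdot,y)^2/2$ and let $\theta=d(x,y)\in(0,\pi)$. The Hessian of $f_y$ at $x$ has eigenvalue $1$ in the direction of $y$. Its eigenvalue is $\theta\cot\theta$ in the other $m-1$ directions of the line through $x$ and $y$, and $(\theta/2)\cot(\theta/2)$ normal to that line. The exponential map is 1-Lipschitz, and the polar volume density is
$$j(\theta)=(\sin\theta)^{m-1}\{2\sin(\theta/2)\}^{q-m}.$$

Let $Y,Y_1,Y_2,\ldots$ be i.i.d. with law $P$, and let $F(x)=\mathbb Ef_Y(x)$ be the Fréchet function. Write $B(c,r)$ for an open ball. When $d(x,y)=\pi$, $\operatorname{Log}_xy$ denotes any measurable choice of a shortest vector from $x$ to $y$.

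### 2.2 Multiplier paths and intrinsic averages

Fix $\eta_k=\eta_0k^{-\alpha}$ with $\eta_0>0$ and $\alpha\in(1/2,1)$. Fix also a clipping level $\ell\in(0,\infty]$, and put $[v]_\ell=v\min\{1,\ell/\|v\|\}$. The value $\ell=\infty$ means no clipping. A path and its average follow
$$
x_k=\operatorname{Exp}_{x_{k-1}}\big([\eta_kW_k\operatorname{Log}_{x_{k-1}}Y_k]_\ell\big),\qquad
\bar x_k=\operatorname{Exp}_{\bar x_{k-1}}\big(k^{-1}\operatorname{Log}_{\bar x_{k-1}}x_k\big),\tag{1}
$$
with $\bar x_1=x_1$.

The original path has $W_k\equiv1$. A multiplier path, written $(x_k^\star,\bar x_k^\star)$, uses the same $x_0$ and the same data. Its weights are i.i.d., independent of the data, and have mean one and variance one. They may be negative. The symbols $\mathbb P^\star$, $\mathbb E^\star$ and $\mathcal L^\star$ condition on the whole data stream.

### 2.3 Intervals and regions

The bootstrap statistic is $T_n^\star=\sqrt n\operatorname{Log}_{\bar x_n}\bar x_n^\star$. In limit statements it is parallel transported to the mean.

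Given $B$ multiplier paths with independent weights and a smooth real function $\phi$, CHJQ report the Student interval
$$
\phi(\bar x_n)\pm t_{B,1-\tau/2}\,s_n,\qquad s_n^2=\frac1B\sum_{b=1}^B\{\phi(\bar x_n^{\star(b)})-\phi(\bar x_n)\}^2.\tag{2}
$$
For $B\ge q$ and $\widehat S=B^{-1}\sum_bT^\star_{n,b}\otimes T^\star_{n,b}$, they report the region
$$
\Big\{x:\ n\langle\operatorname{Log}_{\bar x_n}x,\widehat S^{-1}\operatorname{Log}_{\bar x_n}x\rangle\le\tfrac{qB}{B-q+1}F_{q,B-q+1;1-\tau}\Big\}.\tag{3}
$$
The critical values are Student and $F$ quantiles. If $s_n=0$ or $\widehat S$ is singular, the corresponding set is the whole space.

## 3 Theoretical Results

### 3.1 Conditions and the critical radius

Both assumptions concern only the data distribution.

**Assumption 3.1 (Support).** $P\{B(c,r)\}=1$ for some $c\in\mathcal M$ and $r<\pi/2$.

**Assumption 3.2 (Density).** $P$ has a bounded density with respect to Riemannian volume.

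The center $c$ need not be known and need not be the mean. Under Assumption 3.1, $F$ has a unique global minimizer $x_\star$. This point lies in $B(c,\pi/2)$ and is the only critical point there (Afsari, 2011, Theorem 2.1).

The function $(\pi-r)\cot r$ decreases from $\infty$ to $0$ on $(0,\pi/2)$. Define $r_m$ by
$$(\pi-r_m)\cot r_m=\frac1{m-1}.\tag{4}$$

**Theorem 3.3 (Sharp radius for a single local minimum).**

(i) If Assumption 3.1 holds with $r\le r_m$, then $x_\star$ is the only local minimizer of $F$ on $\mathcal M$.

(ii) For every $r\in(r_m,\pi/2)$ there is a smooth density with compact support in $B(c,r)$ and mean $x_\star=c$ for which $F$ has another local minimizer $x_\dagger$. It satisfies $d(x_\dagger,x_\star)=\pi$ and $\operatorname{Hess}F(x_\dagger)\succ0$.

The proof of (i) rests on one inequality. At every critical point other than the mean, there is a line along which the trace of the Hessian is less than
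$$1-(m-1)(\pi-r)\cot r.$$
Rings near the boundary of the supporting ball approach equality.

### 3.2 Validity without localization

Put $\xi_k=\operatorname{Log}_{x_\star}Y_k$, $H=\operatorname{Hess}F(x_\star)$ and $V=H^{-1}\mathbb E(\xi_1\otimes\xi_1)H^{-1}$.

**Theorem 3.4 (Global bootstrap validity).** Suppose Assumptions 3.1 and 3.2 hold, together with one of the following conditions:

(a) $r\le r_m$, with $x_0$, $\ell$ and the multiplier law arbitrary;

(b) $2r+\ell\le\pi$, the multipliers are nonnegative, and $d(x_0,c)\le\pi-r$.

Then, for every $\eta_0>0$ and $\alpha\in(1/2,1)$, the sequences $x_k,\bar x_k,x_k^\star,\bar x_k^\star$ converge almost surely to $x_\star$. Moreover, $V\succ0$ and
$$
\sqrt n\operatorname{Log}_{x_\star}\bar x_n\rightsquigarrow N(0,V),\qquad d_{\rm BL}\{\mathcal L^\star(T_n^\star),N(0,V)\}\xrightarrow{p}0,\tag{5}
$$
where $d_{\rm BL}$ is the bounded-Lipschitz distance. For fixed $B\ge1$ and $D\phi_{x_\star}\ne0$, the interval (2) has limiting coverage $1-\tau$. So does the region (3) for fixed $B\ge q$.

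The averages need their own argument, since geodesic averaging can change the limit of a convergent sequence. To see this, parametrize a closed geodesic by angle and set $x_1=\pi$. Given $\bar x_{k-1}=\pi+\delta_{k-1}$, take $x_k=\delta_{k-1}+\sigma_k/k$, where $\sigma_k=1$ if $\delta_{k-1}\ge0$ and $\sigma_k=-1$ otherwise. Then $\delta_k=\delta_{k-1}-\sigma_kh_k$ with $h_k=(\pi-1/k)/k$, and induction gives $|\delta_k|\le h_k$. Thus $x_k\to0$ at rate $1/k$, while $\bar x_k\to\pi$.

Lemma A.5 shows that this behavior has probability zero for the paths (1). The reason is that the averaging map expands volume near the cut locus.

### 3.3 The failure boundary

**Theorem 3.5 (Failure beyond the critical radius).** Let $r\in(r_m,\pi/2)$ and $\ell\in(0,\infty]$. The density in Theorem 3.3(ii) can be chosen so that the following hold for every $\alpha\in(1/2,1)$.

(i) Fix a multiplier law, $B$ and $\varepsilon>0$. For all $x_0$ in a neighborhood of $x_\dagger$ and all sufficiently small $\eta_0$, the coverage of (3) has limit superior at most $\varepsilon$. The same holds for (2) whenever $\phi(x_\dagger)\ne\phi(x_\star)$ and $D\phi_{x_\dagger}\ne0$.

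(ii) Suppose $2r+\ell>\pi$, the multipliers are standard exponential, $x_0=x_\star$ and $\eta_0\le1$. Then the original estimator satisfies the central limit theorem in (5). Nevertheless,
$$p^\star:=\mathbb P^\star(\bar x_n^\star\to x_\dagger)>0\quad\text{almost surely}.$$
Consequently, for almost every data stream,
$$
\liminf_n\mathbb P^\star(\|T_n^\star\|>3\sqrt n)\ge p^\star,\qquad\liminf_nn^{-1}\mathbb E^\star\|T_n^\star\|^2\ge\pi^2p^\star.\tag{6}
$$

In (ii), the bootstrap law is not tight and its second moment grows linearly in $n$. On a sphere, the example meets the distributional conditions of CHJQ, so their assumptions on the paths cannot simply be deleted.

Theorems 3.4 and 3.5 give two exact thresholds for bounded densities.

- For validity from every initial point, the largest radius is $r_m$, whatever the multipliers and clipping level.
- For exponential multipliers and initial points in the supporting ball, the largest radius is $\max\{r_m,(\pi-\ell)/2\}$.

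## 4 Numerical Values of the Thresholds

Solving (4) gives the following values.

| Space | $m$ | $r_m$ (radians) | $r_m$ (degrees) |
|---|---|---|---|
| $\mathbb S^2$, complex projective spaces | 2 | 1.113 | 63.8 |
| $\mathbb S^3$ | 3 | 1.305 | 74.8 |
| $\mathbb S^4$, quaternionic projective spaces | 4 | 1.383 | 79.3 |
| $\mathbb S^5$ | 5 | 1.426 | 81.7 |
| $\mathbb S^8$, Cayley plane | 8 | 1.485 | 85.1 |
| $\mathbb S^{10}$ | 10 | 1.503 | 86.1 |

On spheres, $r_q=\pi/2-2/(\pi q)+O(q^{-2})$. For planar shapes, the threshold does not depend on the number of landmarks. In the usual shape metric of diameter $\pi/2$, it is $r_2/2\approx0.556$.

Theorem 3.4 applies to all the designs simulated by CHJQ on $\mathbb S^5$ and $\mathbb S^{10}$, and to their densities of radii $0.70$ and $1.10$ on $\mathbb S^2$. Their clipping level $\ell=0.75$ raises the second threshold on $\mathbb S^2$ to $1.196$ and leaves it unchanged on $\mathbb S^q$ for $q\ge3$. Their radii $1.20$ and $1.45$ on $\mathbb S^2$ exceed that value. Those particular designs need not fail, but the support radius alone cannot justify them.

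## 5 Concluding Remarks

For intrinsic means, localization of the online bootstrap follows from a condition on the data up to an explicit radius, and this radius cannot be increased.

Theorem 3.3 allows arbitrary laws, whereas Theorem 3.4 uses a bounded density and exponential-map updates. Some nondegeneracy is needed. If the data and the initial point lie on one great circle, the paths never leave it, and on that circle two nearby atoms already create a second minimum. We have not determined whether positive definiteness of $V$ can replace Assumption 3.2. The critical radius for symmetric spaces of higher rank is also left open.

## Appendix A Proofs

The constant $C$ may change between occurrences.

### A.1 Critical points of the Fréchet function

For $\theta\in[0,\pi)$, put $w(\theta)=\theta/\sin\theta$ and $a(\theta)=-\theta\cot\theta$, with $w(0)=1$ and $a(0)=-1$. Then $1+a\ge0$ and $w^2=\theta^2+a^2$.

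**Lemma A.1 (Trace inequality).** Let Assumption 3.1 hold. Fix $x$, write $\theta=d(x,Y)$, and suppose
$$\mathbb P(\theta=\pi)=0,\qquad\mathbb Ew(\theta)<\infty,\qquad\mathbb E\operatorname{Log}_xY=0.$$
Put $H_x=\mathbb E\operatorname{Hess}f_Y(x)$. If $x=x_\star$, then $H_x\succ0$. Otherwise $d(c,x)>\pi-r$, and some line $S$ through $x$ satisfies
$$\operatorname{tr}(H_x|_{T_xS})<1-(m-1)(\pi-r)\cot r.\tag{7}$$

*Proof.* **Step 1: freeze the weights at $x$.** Define
$$G(z)=\mathbb E\{w(\theta)\cos d(z,Y)\},\qquad\mu=\mathbb Ew(\theta),\qquad\lambda=\mathbb Ea(\theta).$$
Write $\operatorname{Log}_xY=\theta e$ with $\|e\|=1$. The gradient of $\cos d(\cdot,Y)$ at $x$ is $(\sin\theta)e$. The function $\frac12\arccos^2$ has first derivative $-w(\theta)$ and second derivative $\{1+a(\theta)\}/\sin^2\theta$ at $\cos\theta$. The chain rule gives
$$
G(x)=-\lambda,\qquad\operatorname{grad}G(x)=0,\qquad H_x=-\operatorname{Hess}G(x)+\mathbb E[\{1+a(\theta)\}\,e\otimes e].\tag{8}
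$$
Let $p$ maximize $G$. By the support assumption,
$$G(p)\ge G(c)>\mu\cos r>0.\tag{9}$$

**Step 2: restrict to lines through $p$.** On any such line, (G2) gives $\cos d(z,y)=\langle z,\hat y\rangle+\kappa_y$. Since $d(z,y)+d(-z,y)\ge\pi$, we have $\kappa_y\le0$. Since cosines lie in $[-1,1]$, we have $\|\hat y\|\le1$. Hence, on this line,
$$G(z)=\langle z,\nu\rangle+\kappa,\qquad\nu=\mathbb E\{w(\theta)\hat Y\},\qquad\|\nu\|\le\mu,\qquad\kappa\le0.$$
By (9), $\nu\ne0$. Maximality of $p$ then gives $\nu=\|\nu\|p$.

We apply this to three choices of line.

- Every direction at $p$ is tangent to a line, so $\operatorname{Hess}G(p)\prec0$.
- On a line through $p$ and $c$, we have $\langle c,\nu\rangle\ge G(c)>\|\nu\|\cos r$. Thus $d(c,p)<r$.
- On a line $S$ through $p$ and $x$, the only critical points of $G$ are $\pm p$. Thus $x=p$ or $x=-p$.

If $x=p$, then $x$ is a critical point of $F$ in $B(c,r)$. Therefore $x=x_\star$, and (8) gives $H_x\succ0$.

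If $x=-p$, then $d(c,x)>\pi-r$, so $x\ne x_\star$. Assume this case from now on, with $\nu$ and $\kappa$ referring to $S$.

**Step 3: bound the trace.** We have $G(p)=\|\nu\|+\kappa$ and $\lambda=\|\nu\|-\kappa\ge G(p)$. On $T_xS$, the Hessian of $G$ is $\|\nu\|I$. Since $m\ge2$ and $\kappa\le0$, (8) gives
$$
\operatorname{tr}(H_x|_{T_xS})\le1+\lambda-m\|\nu\|=1-(m-1)G(p)+(m-2)\kappa\le1-(m-1)G(p).\tag{10}
$$

**Step 4: bound the total weight.** The function $a$ is increasing, and for $0<t<\pi$,
$$
\frac{w'(t)}{a'(t)}=\frac{\sin t-t\cos t}{t-\sin t\cos t}=\frac{\int_0^tu\sin u\,du}{\int_0^t2\sin^2u\,du}.
$$
The ratio of the integrands is $u/(2\sin u)$, which increases. Hence $w'/a'$ increases, from $1/2$ to $1$. In other words, $w$ is a convex function of $a$.

Take its tangent at $t=\pi-r$. There $w=w_0:=(\pi-r)/\sin r$ and $a=w_0\cos r$, and the slope is some $s\in(0,1)$. Taking expectations in the tangent inequality and using $\lambda\ge G(p)>\mu\cos r$, we obtain
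$$\mu-w_0\ge s(\lambda-w_0\cos r)\ge s(\cos r)(\mu-w_0).$$
Since $s\cos r<1$, this forces $\mu\ge w_0$. Now (9) gives $G(p)>(\pi-r)\cot r$, and (10) proves (7). ∎

*Proof of Theorem 3.3.* (i) Let $x$ be a local minimizer. We check the hypotheses of Lemma A.1; for the first one, compare Le and Barden (2014). For a unit vector $v$ and $t>0$, put
$$\Delta_t(y,v)=t^{-2}\{f_y(\operatorname{Exp}_xtv)+f_y(\operatorname{Exp}_x(-tv))-2f_y(x)\}.$$
Since $\operatorname{Exp}_x$ is 1-Lipschitz, $f_y(\operatorname{Exp}_xu)\le\|u-\xi\|^2/2$ for every shortest vector $\xi$ from $x$ to $y$. Thus $\Delta_t\le1$. If $d(x,y)=\pi$, both $\xi$ and $-\xi$ are shortest vectors, and $\Delta_t\le1-2|\langle v,\xi\rangle|/t$.

Sum over an orthonormal basis and let $t\downarrow0$. The sum tends to $-\infty$ if $d(x,y)=\pi$. Otherwise it tends to $\operatorname{tr}\operatorname{Hess}f_y(x)$, which equals $-(m-1)a(\theta)$ plus a bounded term. Its expectation is nonnegative for small $t$. The reverse Fatou lemma therefore gives $\mathbb P(\theta=\pi)=0$ and $\mathbb Ea(\theta)<\infty$, hence $\mathbb Ew(\theta)<\infty$. Applied to a single $v$, it gives $H_x\succeq0$.

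The functions $f_y$ are uniformly Lipschitz, so dominated convergence gives $\mathbb E\operatorname{Log}_xY=0$. For $r\le r_m$, the right side of (7) is nonpositive. Thus (7) is incompatible with $H_x\succeq0$, and $x=x_\star$.

(ii) Choose any $r'\in(r_m,r)$ and a line $S$ through $c$. Let $x_\dagger$ be the antipode of $c$ in $S$. Let $P_0$ be uniform on the ring $\{y\in S:d(c,y)=r'\}$.

Seen from $x_\dagger$, the ring lies at distance $\theta=\pi-r'$, in a direction that is uniform in $T_{x_\dagger}S$. By (G3), the Hessian of the Fréchet function of $P_0$ at $x_\dagger$ has eigenvalue
$$\frac{1-(m-1)(\pi-r')\cot r'}m>0$$
on $T_{x_\dagger}S$, and eigenvalue $(\theta/2)\cot(\theta/2)>0$ on its orthogonal complement.

Let $P$ have density proportional to $\int\psi\{d(y,y')/\varepsilon\}P_0(dy')$. Here $\psi\ge0$ is smooth, equals one near zero, and vanishes on $[1,\infty)$. For small $\varepsilon$, the support of $P$ contains the ring, lies in $B(c,r)$, and stays away from the cut locus of $x_\dagger$. By continuity, $\operatorname{Hess}F(x_\dagger)\succ0$ for small $\varepsilon$.

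The geodesic symmetries at $c$ and at $x_\dagger$ are isometries that preserve $P_0$, and hence $P$. Both points are therefore critical. In particular, $c=x_\star$. ∎

### A.2 Convergence of the states

In Sections A.2 and A.3, Assumption 3.2 is in force. We consider one path (1) whose i.i.d. weights satisfy $\mathbb EW=1$ and $\mathbb EW^2<\infty$. This covers the original path and each multiplier path. Probabilities refer to the joint law of data and weights, with natural filtration $(\mathcal G_k)$.

The next lemma is in the spirit of Said and Manton (2019).

**Lemma A.2 (Smoothness).** $F$ is $C^2$, with $\operatorname{grad}F(x)=-\mathbb E\operatorname{Log}_xY$ and $\operatorname{Hess}F(x)=H_x$. Also $\mathbb Ew\{d(x,Y)\}<\infty$ for every $x$.

*Proof.* Since $m\ge2$, we have $j(\theta)\le C(\pi-\theta)$. This proves the last claim.

Choose a smooth $g_\varepsilon$ that equals $\theta^2/2$ on $[0,\pi-\varepsilon]$, is constant near $\pi$, and satisfies $|g_\varepsilon'|\le\pi$ and $|g_\varepsilon''|\le C/\varepsilon$. Then $F_\varepsilon=\mathbb Eg_\varepsilon\{d(\cdot,Y)\}$ is smooth. The functions $g_\varepsilon\{d(\cdot,y)\}$ and $f_y$ differ only where $\theta>\pi-\varepsilon$. There their values, gradients and Hessians are bounded by $C/(\pi-\theta)$. After integration against the bounded density, each difference is $O(\varepsilon)$ uniformly in $x$. Let $\varepsilon\downarrow0$. ∎

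Write $g=\operatorname{grad}F$ and $t_k=\sum_{i\le k}\eta_i$. Note that $\|[v]_\ell-v\|\le\|v\|^2/\ell$. For any $C^2$ map $\chi$ from $\mathcal M$ to a Euclidean space, Taylor's formula along a geodesic gives
$$
\chi(x_k)=\chi(x_{k-1})-\eta_kD\chi\,g(x_{k-1})+\eta_k\zeta_k+\eta_k^2R_k.\tag{11}
$$
Here $\zeta_k=D\chi\{W_k\operatorname{Log}_{x_{k-1}}Y_k+g(x_{k-1})\}$ is a martingale difference, and
$$\|\zeta_k\|\le C(1+|W_k|),\qquad\|R_k\|\le CW_k^2.$$

The series $\sum(\eta_k\zeta_k+\eta_k^2R_k)$ converges almost surely. By Doob's and Markov's inequalities, for each $\delta>0$,
$$
\mathbb P\Big\{\sup_{n>k}\Big\|\sum_{i=k+1}^n(\eta_i\zeta_i+\eta_i^2R_i)\Big\|\ge\delta\ \Big|\ \mathcal G_k\Big\}\le C_\delta\sum_{i>k}\eta_i^2.\tag{12}
$$
Taking $\chi$ to be a smooth embedding gives, for all $n>k$,
$$
d(x_n,x_k)\le C\sum_{i=k+1}^n\eta_i\|g(x_{i-1})\|+\epsilon_k.\tag{13}
$$
Here $\epsilon_k$ is a constant multiple of the supremum in (12), so $\epsilon_k\to0$ almost surely.

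The following lemma is standard; compare Bonnabel (2013).

**Lemma A.3 (Approach to the critical set).** Almost surely, $\sum\eta_k\|g(x_{k-1})\|^2<\infty$, $\eta_kW_k\to0$ and $g(x_k)\to0$.

*Proof.* For the first claim, take expectations in (11) with $\chi=F$ and sum. The second follows from $\sum\eta_k^2\mathbb EW^2<\infty$.

Suppose $\|g(x_k)\|\ge2\delta$ infinitely often. By (13) and uniform continuity, each sufficiently late such index begins a stretch on which $\|g\|\ge\delta$ and $\sum\eta_i$ is at least a fixed positive constant. This contradicts the first claim. ∎

**Lemma A.4 (Avoidance of a compact set of saddles).** Let $K$ be a compact set of critical points, at each of which $\operatorname{Hess}F$ has a negative eigenvalue. Then $\mathbb P\{d(x_k,K)\to0\}=0$.

*Proof.* Let $n(k)$ be the first index with $t_{n(k)}-t_k\ge(\log k)^2$. Fix $z\in K$. We first find $\varepsilon>0$ such that
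$$
\liminf_{k\to\infty,\ x\to z}\mathbb P\{\text{the path leaves }B(z,2\varepsilon)\text{ by time }n(k)\mid x_k=x\}>0.\tag{14}
$$

**Step 1: a cone inequality.** Let $\chi$ be smooth and equal to $\operatorname{Log}_z$ on $B(z,1)$. In these coordinates, the drift $D\chi\,g$ is $C^1$. Its derivative at zero is the symmetric operator $A=\operatorname{Hess}F(z)$.

Let $\Pi$ be the orthogonal projection onto the negative eigenspaces of $A$. Choose $\beta>0$ so that all negative eigenvalues are at most $-2\beta$. Define the 2-Lipschitz function
$$\Phi(v)=\|\Pi v\|-\|(I-\Pi)v\|.$$
If $\|\tilde A-A\|\le\beta/2$ and $\eta\|A\|\le1$, then
$$
\Phi\{(I-\eta\tilde A)v\}\ge(1+2\beta\eta)\|\Pi v\|-\|(I-\Pi)v\|-\beta\eta\|v\|\ge(1+\beta\eta)\Phi(v).\tag{15}
$$
Choose $\varepsilon<1/2$ so that the derivative of the drift is within $\beta/2$ of $A$ on $B(z,2\varepsilon)$.

Run two independent copies $x_i,x_i'$ from $x$ at time $k$. Let $\sigma$ be the first time either leaves $B(z,2\varepsilon)$. Put
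$$
D_i=\chi(x_i)-\chi(x_i'),\qquad N_i=\sum_{h=k+1}^i\{\eta_h(\zeta_h-\zeta_h')+\eta_h^2(R_h-R_h')\}.
$$
For $k<i\le\sigma$, (11) gives
$$
D_i=(I-\eta_iA_i)D_{i-1}+N_i-N_{i-1},\qquad\|A_i-A\|\le\beta/2.\tag{16}
$$

**Step 2: noise separates the copies.** Let $l$ be the first index with $t_l-t_k\ge s$, where $s>0$ is a small constant. All limits below are along an arbitrary sequence $k\to\infty$, $x\to z$.

We have $\|g(y)\|\le Cd(y,z)$. By (12), (13) and Gronwall's inequality, both copies stay within $o_p(1)$ of $z$ up to time $l$. In particular, $\mathbb P(\sigma>l)\to1$. If $s$ is small enough, summing (16) gives $\|D_l-N_l\|\le\frac18\max_{i\le l}\|N_i\|$ on $\{\sigma>l\}$. On that event,
$$\Phi(D_l)\ge\Phi(N_l)-\tfrac14\max_{i\le l}\|N_i\|.\tag{17}$$

On $k\le i\le l$, the ratio $\eta_i/\eta_k$ tends to one uniformly. The conditional covariance of $\zeta_i$ is a continuous function of the state, by dominated convergence. At $z$ it equals
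$$\Gamma=\mathbb EW^2\,\mathbb E(\operatorname{Log}_zY\otimes\operatorname{Log}_zY),$$
which is positive definite because $Y$ has a density. The bound on $\zeta_i$ gives the conditional Lindeberg condition. The terms $R_h$ contribute $O_p(\eta_k)$.

The martingale functional central limit theorem (Jacod and Shiryaev, 2003, Theorem VIII.3.33) now applies. Indexed by $t_i-t_k$, the process $N_i/\sqrt{\eta_k}$ converges to Brownian motion on $[0,s]$ with covariance $2\Gamma$.

For any $L>0$, consider the continuous paths $f$ from zero with $\Phi\{f(s)\}-\frac14\sup\|f\|>L$. They form an open set, which contains a steep linear path in the range of $\Pi$. This set has positive Wiener measure, so (17) gives
$$\liminf\mathbb P\{\Phi(D_l)>L\sqrt{\eta_k}\}\ge p_L>0.\tag{18}$$

**Step 3: the drift amplifies the separation.** For $i\ge l$, put
$$\tilde D_i=D_i-(N_i-N_l),\qquad E_i=\prod_{h=l+1}^i(1+\beta\eta_h).$$
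By (15) and (16), for $l<i\le\sigma$,
$$\Phi(\tilde D_i)\ge(1+\beta\eta_i)\Phi(\tilde D_{i-1})-C\eta_i\|N_{i-1}-N_l\|.$$
Therefore
$$
\Phi(\tilde D_i)\ge E_i\{\Phi(D_l)-Z\},\qquad Z=C\sum_{h>l}\eta_hE_h^{-1}\|N_{h-1}-N_l\|.
$$

Condition on both copies up to time $l$. The mean of $\|N_{h-1}-N_l\|$ is at most $C\sqrt{\eta_k}(1+t_h-t_l)$, and $E_h\ge e^{\beta(t_h-t_l)/2}$ for large $k$. Thus $Z$ has conditional mean at most $C_0\sqrt{\eta_k}$ for a constant $C_0>0$. With conditional probability at least $1/2$, we have $Z\le2C_0\sqrt{\eta_k}$.

Take $L=3C_0$ and $n=n(k)$. Suppose this bound on $Z$ and the event in (18) both hold, and that $\sigma>n$. Then
$$4\varepsilon+\|N_n-N_l\|\ge\Phi(\tilde D_n)\ge C_0\sqrt{\eta_k}\,E_n.$$
The right side tends to infinity, while $N_n-N_l=o_p(1)$ by (12). Hence $\liminf\mathbb P(\sigma\le n)\ge p_L/2$. The copies have the same law, so (14) follows with lower bound $p_L/4$.

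**Step 4: repeated escapes are impossible.** By (14) and compactness, there are $\varepsilon,p>0$ and a neighborhood $U$ of $K$ with the following property. From any point of $U$ at any large time $k$, the path moves a distance at least $\varepsilon$ by time $n(k)$ with probability at least $p$.

Let $k_h$ be the first index with $t_{k_h}\ge h^2$. Then $\log k_h=O(\log h)$. For large $h$, we therefore have $n(k_h)\le k_{h+1}$ and $t_{k_{h+1}}-t_{k_h}\le3h$. Let $I_h$ indicate that $d(x_i,x_{k_h})\ge\varepsilon$ for some $i\in(k_h,k_{h+1}]$.

The martingale $\sum h^{-1}\{I_h-\mathbb E(I_h\mid\mathcal G_{k_h})\}$ is bounded in $L^2$, so it converges. On $\{d(x_k,K)\to0\}$, it follows that $\sum I_h/h=\infty$ almost surely. On the other hand, (13) and Cauchy–Schwarz give, for all large $h$,
$$\sum_{i=k_h+1}^{k_{h+1}}\eta_i\|g(x_{i-1})\|^2\ge\frac{\varepsilon^2I_h}{Ch}.$$
By Lemma A.3, the event $\{d(x_k,K)\to0\}$ must be null. ∎

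### A.3 Convergence and expansion of the averages

**Lemma A.5 (The average has the same limit).** Almost surely, if $x_k$ converges, then $\bar x_k$ converges to the same point.

*Proof.* **Step 1: a dichotomy.** Suppose $x_k\to z$, and put $\delta_k=d(\bar x_k,z)$. Fix $\varepsilon\in(0,1)$. Uniformly over $d(y,z)\le\pi-\varepsilon$, we have $\operatorname{Log}_yx_k-\operatorname{Log}_yz\to0$. Thus, whenever $\delta_{k-1}\le\pi-\varepsilon$,
$$\delta_k\le(1-1/k)\delta_{k-1}+o(1/k).$$
Once $\delta_{k-1}\le\pi-\varepsilon$ at a sufficiently late time, this remains true forever and $\delta_k\to0$. Hence either $\delta_k\to0$ or $\delta_k\to\pi$. It suffices to show that
$$\mathbb P\{d(\bar x_{k-1},x_k)\to\pi\}=0.\tag{19}$$

**Step 2: volume expansion.** Fix a deterministic sequence $(x_k)$, and let $k\ge2$. In polar coordinates about $x_k$, the averaging map $y\mapsto\operatorname{Exp}_y(k^{-1}\operatorname{Log}_yx_k)$ multiplies the radius $\theta$ by $1-1/k$. It is injective on $\{\theta<\pi\}$. Its logarithmic Jacobian is
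$$\Lambda\{(1-1/k)\theta\}-\Lambda(\theta),\qquad\Lambda(\theta)=\log\{\theta j(\theta)\}.$$
Since $m\ge2$, we have $\Lambda'(\theta)\to-\infty$ as $\theta\uparrow\pi$. Choose $\delta\in(0,1)$ with $\Lambda'\le-1$ on $[\pi-2\delta,\pi)$. For $k\ge\pi/\delta$ and $\theta\in(\pi-\delta,\pi)$, the Jacobian is then at least $e^{1/k}$.

For $i\ge\pi/\delta$, let $\mathcal N_i$ be the set of values of $\bar x_{i-1}$ from which the averaging recursion satisfies
$$\pi-\delta<d(\bar x_{k-1},x_k)<\pi\quad\text{for every }k\ge i.$$
This set depends only on $(x_k)_{k\ge i}$. Its image at time $n$ has volume at least $\operatorname{vol}(\mathcal N_i)\exp(\sum_{k=i}^n1/k)$. Since $\mathcal M$ has finite volume, $\mathcal N_i$ is null.

**Step 3: the random average misses these sets.** Condition on the weights. Call $k$ *regular* if $0<\pi\eta_k|W_k|<\min\{\ell,\pi\}$. Almost surely, every large $k$ is regular or has $W_k=0$, and there are infinitely many consecutive regular pairs.

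For $0<|t|<1$, the map $y\mapsto\operatorname{Exp}_x(t\operatorname{Log}_xy)$ is a diffeomorphism from $B(x,\pi)$, which has full volume, onto its image. At a regular index, $x_k$ therefore has a conditional density given the past, and $d(\bar x_{k-1},x_k)<\pi$ almost surely. If $W_k=0$, the same inequality holds because $x_k=x_{k-1}$ and $\bar x_{k-1}$ has just moved toward that point. Hence, on the event in (19), almost surely $\bar x_{i-1}\in\mathcal N_i$ for all large $i$.

Now let $i\ge\pi/\delta$, with $i-1$ and $i$ both regular. Given the data through time $i-2$, the pair $(x_{i-1},x_i)$ has a joint density. So does $(\bar x_{i-1},x_i)$, by the same diffeomorphism property. The set $\mathcal N_i$ is determined by $x_i$ and the independent observations $(Y_k)_{k>i}$. Fubini's theorem gives $\mathbb P(\bar x_{i-1}\in\mathcal N_i)=0$. A countable union over these $i$ proves (19). ∎

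The next lemma is the local argument of Polyak and Juditsky (1992), Tripuraneni et al. (2018) and CHJQ. We give a stopped version, which needs no unconditional bound on the states.

**Lemma A.6 (Expansion on the event of convergence).** Let $z$ be a critical point with $H_z\succ0$, and suppose $\operatorname{supp}P\subset B(z,\pi)$. Then
$$
\mathbf 1\{x_k\to z\}\Big(\sqrt n\operatorname{Log}_z\bar x_n-H_z^{-1}\frac1{\sqrt n}\sum_{k=1}^nW_k\operatorname{Log}_zY_k\Big)\xrightarrow{p}0.
$$

*Proof.* Let $\chi$ be smooth and equal to $\operatorname{Log}_z$ near $z$. Put $u_k=\chi(x_k)$ and $v_k=\chi(\bar x_k)$. For a small fixed $\rho$ and an integer $N$, define
$$\Omega_k=\{x_i,\bar x_i\in B(z,\rho)\text{ for }N\le i\le k\},\qquad\Omega=\bigcap_{k\ge N}\Omega_k.$$
By Lemma A.5, the events $\Omega$ cover $\{x_k\to z\}$ up to a null set as $N$ increases. We may therefore fix $N$ and work on $\Omega$.

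Apply (11) to $\|\chi\|^2$. For some $\beta>0$, on $\Omega_{k-1}$,
$$\mathbb E(\|u_k\|^2\mid\mathcal G_{k-1})\le(1-\beta\eta_k)\|u_{k-1}\|^2+C\eta_k^2.$$
Since $\eta_{k-1}-\eta_k=o(\eta_k^2)$, induction gives $\mathbb E(\|u_k\|^2\mathbf 1_{\Omega_k})=O(k^{-\alpha})$.

The logarithm is smooth near $\{z\}\times\operatorname{supp}P$. On $\Omega_{k-1}$, (11) therefore becomes
$$
H_zu_{k-1}=\frac{u_{k-1}-u_k}{\eta_k}+W_k\operatorname{Log}_zY_k+\zeta_k^\circ+O(\|u_{k-1}\|^2+\eta_kW_k^2),
$$
where $\zeta_k^\circ$ is a martingale difference bounded by $C(1+|W_k|)\|u_{k-1}\|$.

Sum over $N<k\le n$. There are three error terms.

- By summation by parts, the first term has $L^1$ norm $O(n^{\alpha/2})$ on $\Omega$.
- The martingale $\sum\zeta_k^\circ\mathbf 1_{\Omega_{k-1}}$ has $L^2$ norm $O(n^{(1-\alpha)/2})$.
- The remainder has $L^1$ norm $O(n^{1-\alpha})$ on $\Omega$.

Each is $o(\sqrt n)$. This proves the stated expansion with $n^{-1/2}\sum_{k\le n}u_k$ in place of $\sqrt n\,v_n$.

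Finally, Taylor expansion of the averaging map gives, on $\Omega$ and for $k>N$,
$$kv_k=(k-1)v_{k-1}+u_k+O(\|v_{k-1}\|^2+\|u_k\|^2).\tag{20}$$
For small $\rho$, this implies $\|v_k\|\le\{1-3/(4k)\}\|v_{k-1}\|+2\|u_k\|/k$. Minkowski's inequality and induction give $\mathbb E(\|v_k\|^2\mathbf 1_\Omega)=O(k^{-\alpha})$. Summing (20), we find that $nv_n-\sum_{k\le n}u_k$ has $L^1$ norm $O(n^{1-\alpha})=o(\sqrt n)$ on $\Omega$. ∎

### A.4 Proof of global validity

**Lemma A.7 (A large invariant ball).** Let $r<\pi/2$, $d(c,x)\le\pi-r$ and $d(c,y)<r$. Then the shortest segment from $x$ to $y$ stays within distance $\pi-r$ of $c$.

*Proof.* Put $\theta=d(x,y)<\pi$. We may assume $\theta>0$. Let $\gamma$ be the closed unit-speed geodesic with $\gamma(0)=x$ and $\gamma(\theta)=y$.

By (G2), $\cos d\{c,\gamma(t)\}$ is a sinusoid plus a constant. Hence the set $J=\{t:d(c,\gamma(t))>\pi-r\}$ is an arc of $\mathbb R/2\pi\mathbb Z$. It contains $\theta-\pi$, by the triangle inequality. It contains neither $0$ nor $\theta$. Being connected, it misses $[0,\theta]$. ∎

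*Proof of Theorem 3.4.* By Lemmas A.1 and A.2, $H\succ0$. Thus $x_\star$ is an isolated critical point, and the other critical points form a compact set $K$. By Lemma A.3, each path approaches $\{x_\star\}\cup K$ with steps tending to zero. Almost surely, either $x_k\to x_\star$ or $d(x_k,K)\to0$.

Under (a), inequality (7) gives a negative Hessian eigenvalue at each point of $K$. Lemma A.4 excludes the second alternative.

Under (b), consider a step from a point within distance $\pi-r$ of $c$. If the step does not pass $Y_k$, Lemma A.7 applies. If it passes $Y_k$, it ends within $\ell$ of $Y_k$, hence within $r+\ell\le\pi-r$ of $c$. The path therefore stays in the closed ball of radius $\pi-r$. By Lemma A.1, this ball is disjoint from $K$.

In both cases the states converge to $x_\star$, and by Lemma A.5 so do the averages. Since $\xi_1$ has a density, $V\succ0$. Lemma A.6 applies at $x_\star$ and gives the first limit in (5).

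After parallel transport, $\operatorname{Log}_{\bar x_n}\bar x_n^\star$ differs from $\operatorname{Log}_{x_\star}\bar x_n^\star-\operatorname{Log}_{x_\star}\bar x_n$ by a quadratic remainder, which is $O_p(n^{-1})$. Thus
$$T_n^\star=H^{-1}\frac1{\sqrt n}\sum_{k=1}^n(W_k-1)\xi_k+o_p(1)$$
under the joint law. By Markov's inequality, the error is also negligible conditionally, in probability. The $\xi_k$ are bounded and their empirical second moment converges almost surely. The Lindeberg theorem, applied given the data, proves the second limit in (5).

For fixed $B$, the vectors $(\xi_k,(W_k^{(1)}-1)\xi_k,\ldots,(W_k^{(B)}-1)\xi_k)$ are i.i.d. Their blocks are uncorrelated and have equal covariances. The scaled estimation error and the $B$ bootstrap statistics therefore converge jointly to independent $N(0,V)$ vectors. As in CHJQ, the delta method and the Student and Hotelling identities give the coverage of (2) and (3). ∎

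### A.5 Proof of the failure theorem

*Proof of Theorem 3.5.* Use the density constructed for Theorem 3.3(ii). If $2r+\ell>\pi$, choose the ring radius $r'$ so that also $2r'+\ell>\pi$.

**A trapping bound.** Choose $\rho\in(0,1)$ with $\operatorname{Hess}F\succ0$ on the closure of $B(x_\dagger,\rho)$. Put $U=B(x_\dagger,\rho/2)$. Let $\chi$ be a smooth real function that equals $d(\cdot,x_\dagger)^2$ on $B(x_\dagger,\rho)$ and is at least $\rho^2$ outside it.

In this ball, $F$ increases along radial geodesics, so the drift term in (11) is nonpositive. A path from $U$ can exit only if the accumulated noise reaches $3\rho^2/4$. By (12), on $\{x_k\in U\}$,
$$
\mathbb P\{\text{the path later leaves }B(x_\dagger,\rho)\mid\mathcal G_k\}\le\delta_k:=C\sum_{i>k}\eta_i^2.\tag{21}
$$
The closed ball contains no other critical point. By Lemmas A.3 and A.5, a path that stays in it almost surely converges to $x_\dagger$, together with its average.

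**Proof of (i).** Let $x_0\in U$. By (21), all $B+1$ paths and averages converge to $x_\dagger$ with probability at least $1-(B+1)\delta_0$. This exceeds $1-\varepsilon$ for small $\eta_0$.

On this event, Lemma A.6 at $x_\dagger$ approximates the statistics by sums with a nondegenerate joint Gaussian limit. Outside a further event of vanishing probability, $s_n>0$ and $\widehat S$ is invertible. The sets (2) and (3) then have diameter $O_p(n^{-1/2})$, and their centers converge to $\phi(x_\dagger)$ and $x_\dagger$. Their coverage therefore has limit superior at most $\varepsilon$.

**Proof of (ii).** Since $\eta_k\le1$, the original path never passes its current observation. By Lemma A.7, it stays within distance $\pi-r$ of $c$. Lemmas A.1, A.3, A.5 and A.6 give its convergence to $x_\star$ and its central limit theorem.

We next show that a multiplier path can reach $U$. Parametrize a closed geodesic in $S$ by angle, with $c$ at $0$ and $x_\dagger$ at $\pi$. It meets the ring at angles $r'$ and $2\pi-r'$. Put $\ell'=\min\{\ell,\pi-r'\}$, and choose $\epsilon\in(0,\min\{r',\ell'\})$ so that
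$$\varphi:=r'-\epsilon+\ell'\in(\pi-r',\pi).$$
Consider the following moves, each of length at most $\ell$.

1. Move toward the ring point at $r'$ until reaching $r'-\epsilon$.
2. Take one step of length $\ell'$ toward the same point, passing it and arriving at $\varphi$.
3. Move toward the ring point at $2\pi-r'$ until reaching $\pi$. This is possible because that point lies less than $\pi$ ahead of $\varphi$.

This gives a finite chain $c=z_0,\ldots,z_J=x_\dagger$ with
$$z_i=\operatorname{Exp}_{z_{i-1}}([s_i\operatorname{Log}_{z_{i-1}}y_i]_\ell),\qquad s_i>0,\quad y_i\in\operatorname{supp}P,\quad d(z_{i-1},y_i)<\pi.$$
The update is continuous at each triple $(z_{i-1},y_i,s_i)$. Working backward from $U_J=U$, choose open neighborhoods $U_{i-1}$, $O_i$ and $I_i$ of its three entries so that the update maps $U_{i-1}\times O_i\times I_i$ into $U_i$.

Almost surely, the data visit $O_1,\ldots,O_J$ in order, at some times $k_1<\cdots<k_J$. Fix such a data stream and any $k\ge k_J$. At time $k_i$, the event $\eta_{k_i}W_{k_i}\in I_i$ has positive probability. At every other time up to $k$, the weight has positive conditional probability of being small enough to keep the path in its current open set. Therefore $q_k:=\mathbb P^\star(x_k^\star\in U)>0$. It follows that $\mathbb P(q_k>0)\to1$.

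Let $\mathcal E_k$ be the event that $x_k^\star\in U$ and the path later leaves $B(x_\dagger,\rho)$. The variable $q_k$ depends only on $Y_1,\ldots,Y_k$, and (21) gives $\mathbb P(\mathcal E_k\mid Y_1,\ldots,Y_k)\le\delta_kq_k$. On $\{p^\star=0\}$, we have $\mathbb P^\star(\mathcal E_k)=q_k$ almost surely. Hence
$$
\mathbb P(p^\star=0,\ q_k>0)\le\mathbb E\Big\{\mathbf 1(q_k>0)\frac{\mathbb P^\star(\mathcal E_k)}{q_k}\Big\}\le\delta_k\to0.
$$
Thus $p^\star>0$ almost surely.

Finally, $\|T_n^\star\|/\sqrt n=d(\bar x_n,\bar x_n^\star)$ tends to $\pi$ on $\{\bar x_n^\star\to x_\dagger\}$. Fatou's lemma gives (6). ∎

## References

Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139.

Afsari, B., Tron, R. and Vidal, R. (2013). On the convergence of gradient descent for finding the Riemannian center of mass. *SIAM J. Control Optim.* 51.

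Arnaudon, M., Dombry, C., Phan, A. and Yang, L. (2012). Stochastic algorithms for computing means of probability measures. *Stochastic Process. Appl.* 122.

Arnaudon, M. and Miclo, L. (2014). Means in complete manifolds: uniqueness and approximation. *ESAIM Probab. Stat.* 18.

Besse, A. L. (1978). *Manifolds All of Whose Geodesics Are Closed.* Springer.

Bonnabel, S. (2013). Stochastic gradient descent on Riemannian manifolds. *IEEE Trans. Automat. Control* 58.

Brandière, O. and Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32.

Chang, X., Hu, Q., Jiang, Y. and Qiao, N. (2026). Bootstrap inference for Riemannian optimization problems. arXiv preprint.

Chang, X., Hu, Q. and Liu, Y. (2026). Self-normalized inference from Riemannian stochastic gradient paths. arXiv:2611.01035.

Eltzner, B. (2019). Geometrical smeariness: a new phenomenon of Fréchet means. arXiv:1908.04233.

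Fang, Y., Xu, J. and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. *J. Mach. Learn. Res.* 19.

Guan, J., Jiang, L. and Na, S. (2026). Online covariance estimation for averaged stochastic gradient descent on Riemannian manifolds. arXiv:2610.33419.

Hsieh, Y.-P., Karimi, M. R., Krause, A. and Mertikopoulos, P. (2023). Riemannian stochastic optimization methods avoid strict saddle points. arXiv:2311.02374.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M. and Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.

Kendall, W. S. (1990). Probability, convexity, and harmonic maps with small image I. *Proc. London Math. Soc.* 61.

Lam, H. and Wang, Z. (2026). Cheap bootstrap for fast uncertainty quantification of stochastic gradient descent. *J. Mach. Learn. Res.* 27.

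Le, H. and Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bull. London Math. Soc.* 46.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.

Pennec, X. (2018). Barycentric subspace analysis on manifolds. *Ann. Statist.* 46.

Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.

Said, S. and Manton, J. H. (2019). The Riemannian barycentre as a proxy for global optimisation. arXiv:1902.03885.

Tripuraneni, N., Flammarion, N., Bach, F. and Jordan, M. I. (2018). Averaging stochastic gradient descent on Riemannian manifolds. *COLT*.
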